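# Finite-gain adaptive control and MPC for real-analytic parametrizations, and a smooth counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-gain guarantees in robust adaptive model predictive control (RAMPC) rest on one property of the least mean square (LMS) update: squared prediction errors and squared parameter increments sum to at most a constant times the squared initial error plus the disturbance energy. This property is known for linear parametrizations with convex parameter sets. We prove that a deterministic estimator with the same property exists for every real-analytic model, given bounded data and a compact subanalytic parameter set. No excitation, identifiability, monotonicity or convexity is needed, and parameter drift is covered with a logarithmic loss.

Finite-gain $\mathcal L_2$ tracking of parameter-dependent references follows in two settings. The first is a tube-based RAMPC scheme with hard constraints and terminal sets that are robustly invariant for all parameters. The second is the unconstrained problem with constant parameters and arbitrarily large bounded uncertainty, under linear growth and uniform Lyapunov conditions on the individual models. Analyticity cannot be weakened to smoothness: for a scalar $C^\infty$ system satisfying all other assumptions, every deterministic causal controller has infinite gain at almost every parameter value. The estimator establishes existence and is not a real-time algorithm.

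## I. Introduction

Adaptive model predictive control (MPC) aims to enforce constraints while removing the tracking error caused by an inaccurate model. In RAMPC, a tube built from a set of possible parameters handles the constraints, and a point estimate enters the cost [1], [2]. The resulting guarantee is a finite $\mathcal L_2$ gain: the energy of the error is bounded by a transient term plus a multiple of the disturbance energy.

Köhler, Kötting, Soloperto, Allgöwer and Müller [2] obtain this guarantee for nonlinear systems that are affine in the parameters and have a known steady state. They name nonlinear parametrizations and parameter-dependent setpoints as open issues. Both are common, since reaction rates, inertias and neural network weights enter nonlinearly, and even exact sampling of a linear model destroys the affine structure. The results we know for such models have at least one of the following restrictions:

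a) a convex, concave or monotone parametrization [3]–[5];

b) an excitation condition [6], [7];

c) finitely many candidate models [8];

d) a mistake bound or a sublinear regret bound in place of a finite gain [9], [10].

We show that none of these is necessary for real-analytic models.

### Related work

The closest result is Köhler's certainty-equivalent adaptive MPC [11], compare also [12]. It tracks parameter-dependent setpoints under soft state constraints, and its bound is linear in the disturbance energy and in the path length of the parameters. Like [1], [2], it assumes a linear parametrization and a convex parameter set, and uses the energy inequality of LMS [13].

For general parametrizations, Ho, Le, Doyle and Yue [9] select models that are consistent with the data and bound the number of violations of a specification that has a robustness margin. Li [10] analyzes nonlinear least squares under martingale noise. With $p$ parameters, bounded regressors and sufficiently many noise moments, the prediction regret is of order $T^{p/(p+2)}$ up to logarithms. In online optimization, constant competitive ratios with squared movement costs are known for strongly convex losses [14].

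### Contribution

The main result, Theorem 1, extends the LMS inequality to all real-analytic models with bounded data and compact subanalytic parameter sets. Three requirements have to be met together. The estimate must predict well. It must lie in the parameter set, since an average of admissible models need not be stabilizable or admit the desired output. Finally, it must move slowly, since the reference moves with it.

We first run a multiplicative update on probability measures over the parameters. This step adapts chaining [15], weight sharing [16] and multiscale regularization on nets [17]. The central step then converts the measures into one slowly moving point at the loss of a constant factor. Analyticity confines most of the mass to boundedly many connected sets on which every possible residual is small. The estimate travels between these sets, and a potential argument pays for the travel.

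Theorems 2 and 3 give the closed-loop guarantees. The former needs robustly invariant terminal sets. The latter needs no constraints, constant parameters, linear growth and uniform Lyapunov functions. Theorem 4 shows that all three results fail for $C^\infty$ models.

Section II states the problem and the main result, which is proved in Section III. Section IV treats the closed loop, Section V gives the counterexample, and Section VI concludes.

### Notation

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\oplus$ is the Minkowski sum. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the fixed problem data. For probability measures, $W_1(\mu,\nu)$ is the supremum of $\int\varphi\,d\mu-\int\varphi\,d\nu$ over 1-Lipschitz functions $\varphi$. Parameter drift is measured by
$$\omega(v):=v\ln^4(e+1/v),\qquad \omega(0):=0.$$

## II. Setup and general theory

Consider the system
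$$x_{t+1}=f(z_t,\theta_t)+d_t,\qquad y_t=h_t(z_t),\qquad z_t=(x_t,u_t),\tag{1}$$
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, tracking error $y_t$ and unknown parameters $\theta_t\in\Theta\subset\mathbb R^p$. The disturbances lie in a known compact set $\mathbb D\ni0$. The constraint is $z_t\in\mathcal Z$.

**Assumption 1.** The set $\Theta$ is compact and subanalytic. Moreover, $f(z,\theta)=F(\phi(z),\theta)$, where $\phi$ is bounded on bounded subsets of $\mathcal Z$ and $F$ is real-analytic near $\overline{\phi(\mathcal Z)}\times\Theta$.

Every compact semialgebraic set is subanalytic, so $\Theta$ may be nonconvex or disconnected. The known feature map $\phi$ need not be smooth. Hence the affine models of [2] are included, as are all models that are jointly analytic in $(z,\theta)$.

**Assumption 2.** Each $\theta\in\Theta$ has a reference $z^{\rm r}_t(\theta)=(x^{\rm r}_t(\theta),u^{\rm r}_t(\theta))$ with $h_t(z^{\rm r}_t(\theta))=0$. The references are uniformly bounded, and $z_t^{\rm r}$ and $h_t$ are Lipschitz uniformly in $t$.

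Given an initial guess $\hat\theta_0\in\Theta$, the control goal is that, for all $T$,
$$\sum_{t\le T}\|y_t\|^2\lesssim\|x_0-x^{\rm r}_0(\theta_0)\|^2+\|\hat\theta_0-\theta_0\|^2+\sum_{t<T}\Big(\|d_t\|^2+\omega(\|\theta_{t+1}-\theta_t\|)\Big).\tag{2}$$

With the data $w_t=(x_{t+1},\phi(z_t))$, the residual $G(w_t,\theta):=x_{t+1}-F(\phi(z_t),\theta)$ is analytic and satisfies $G(w_t,\theta_t)=d_t$. The main result applies to any analytic residual.

**Theorem 1.** *Let $\mathbb W$ be a compact subset of a Euclidean space, let $\Theta\subset\mathbb R^p$ be compact and subanalytic, and let $G$ be real-analytic near $\mathbb W\times\Theta$. There is a constant $c$ with the following property. For each $\hat\theta_0\in\Theta$, there is a deterministic rule that selects $\hat\theta_{t+1}\in\Theta$ from $w_0,\dots,w_t$ such that*
$$\sum_{t<T}\Big(\|G(w_t,\hat\theta_t)\|^2+\|\hat\theta_{t+1}-\hat\theta_t\|^2\Big)\le cR_T\tag{3}$$
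*for all $T$ and all sequences $w_t\in\mathbb W$, $\theta_t\in\Theta$, where*
$$R_T:=\|\hat\theta_0-\theta_0\|^2+\sum_{t<T}\Big(\|G(w_t,\theta_t)\|^2+\omega(\|\theta_{t+1}-\theta_t\|)\Big).$$

For constant parameters, (3) is the inequality that projected LMS provides in [1], [2], up to the value of $c$. Since the data are arbitrary, they may be generated in closed loop.

## III. Proposed estimator - theoretical analysis

Section III-A derives the required properties of analytic residuals. Section III-B constructs the measures, Section III-C the point estimate, and Section III-D the overall algorithm.

For $a>0$ we have
$$\omega(av)\le a\big(1+\max\{0,\ln(1/a)\}\big)^4\omega(v).\tag{4}$$
Thus, rescaling $\theta$ and $G$ only changes $c$. We may therefore assume that $\operatorname{diam}\Theta\le1$ and that each $\|G(w,\cdot)\|$ is 1-Lipschitz and bounded by 1 on $\Theta$.

To obtain the term $\|\hat\theta_0-\theta_0\|^2$, we work in balls of radius $r\in(0,1]$ around $\hat\theta_0$. Define
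$$K:=\{\xi\mid\|\xi\|\le\tfrac12,\ \hat\theta_0+2r\xi\in\Theta\},\qquad g(w,\xi):=\frac{\|G(w,\hat\theta_0+2r\xi)\|}{2r},$$
and $g_t:=g(w_t,\cdot)$. Then $\operatorname{diam}K\le1$ and $g_t$ is 1-Lipschitz. No constant below depends on $r$ or $\hat\theta_0$.

### A. Properties of analytic residuals

**Lemma 1.** *Let $F$ be a scalar function that is real-analytic near a compact set $\mathbb A\times\mathbb T$, with $\mathbb T\subset\mathbb R^p$. There are constants $N,C_0$ such that every finite family $(\lambda_i,w_i)\in\mathbb R\times\mathbb A$, $i\in I$, has a subfamily $I'$ with $|I'|\le N$ and*
$$\max_{i\in I}|\lambda_iF(w_i,\theta)|\le C_0\max_{i\in I'}|\lambda_iF(w_i,\theta)|\qquad\forall\theta\in\mathbb T.\tag{5}$$

The proof combines the maximal minors used for barycentric spanners [18] with a Noetherian reduction in the manner of Denef and van den Dries [19].

*Proof.* We use induction on $p$, for all $F$ and all dimensions of $w$. The case $p=0$ is trivial. Property (5) passes to subsets. It also passes to finite unions in either factor, by merging the subfamilies. By compactness, it suffices to prove it on a product neighborhood of each point, which we take to be $(0,0)$.

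**Part I.** Suppose that the germ $F(0,\cdot)$ is nonzero. Write $\theta=(\theta',\theta_p)$. After a linear change of $\theta$, Weierstrass preparation expresses $F$ as a nonvanishing analytic factor times $\sum_{l=0}^Mb_l(w,\theta')\theta_p^l$, with analytic $b_l$. On a small compact product neighborhood, the modulus of this factor lies between positive constants, so we may drop it.

Consider the matrix with rows $\lambda_i(b_0,\dots,b_M)(w_i,\theta')$, $i\in I$. For a set $J$ of $k$ columns, its $k\times k$ minors have the form
$$\lambda_{i_1}\cdots\lambda_{i_k}F_J(w_{i_1},\dots,w_{i_k},\theta')$$
with $F_J$ analytic. Apply the induction hypothesis to $F_J$ and the index set $I^k$. It selects boundedly many tuples such that, for every $\theta'$, one of them attains the largest absolute minor up to a constant factor $C'$. Let $I'$ consist of all indices in the selected tuples, over all $J$.

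Fix $\theta'$, and let $k$ be the rank of the matrix. If $k=0$, there is nothing to prove. Otherwise, choose $k$ independent columns $J$ and a selected tuple as above. Its rows form a basis of the row space. By Cramer's rule, every row is a combination of them with coefficients of modulus at most $C'$. Multiplying by $(1,\theta_p,\dots,\theta_p^M)^\top$ gives (5).

**Part II.** In general, expand $F=\sum_\alpha a_\alpha(w)\theta^\alpha$. The ring of convergent power series in $(w,\theta)$ is local and Noetherian. Hence the ideal $\mathfrak a$ generated by all $a_\alpha$ is generated by those with $|\alpha|\le M$, for some $M$.

Let $\mathfrak n=(\theta_1,\dots,\theta_p)$. The remainder $F-\sum_{|\alpha|\le M}a_\alpha\theta^\alpha$ belongs to $\mathfrak a\mathfrak n^{M+1}+\mathfrak n^l$ for every $l$. By Krull's intersection theorem, it belongs to $\mathfrak a\mathfrak n^{M+1}$. Thus, near the origin,
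$$F(w,\theta)=\sum_{|\alpha|\le M}a_\alpha(w)\big(\theta^\alpha+H_\alpha(w,\theta)\big),\qquad H_\alpha\in\mathfrak n^{M+1}.$$

For a unit vector $v$, put $\tilde F((w,v),\theta):=\sum_{|\alpha|\le M}v_\alpha(\theta^\alpha+H_\alpha(w,\theta))$. Its Taylor polynomial of degree $M$ at $\theta=0$ is nonzero, so Part I applies at every point $((w,v),0)$ with $w$ small. By compactness, $\tilde F$ satisfies (5) for $v$ in the unit sphere and $(w,\theta)$ near the origin. Finally, each $F(w,\cdot)$ is a scalar multiple of some $\tilde F((w,v),\cdot)$, and the scalar can be absorbed in $\lambda_i$. ∎

For a threshold function $\tau:\mathbb W\to(0,\infty)$, define
$$S(\tau):=\{\xi\in K\mid g(w,\xi)\le\tau(w)\ \ \forall w\in\mathbb W\}.$$

**Lemma 2.** *There are constants $N,C,N_0,\Lambda\ge1$ such that for every continuous $\tau>0$ there are $w^1,\dots,w^N\in\mathbb W$ for which*
$$Y:=\{\xi\in K\mid g(w^i,\xi)\le\tau(w^i),\ i=1,\dots,N\}$$
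*has the following properties:*

a) *$S(\tau)\subseteq Y\subseteq S(C\tau)$;*

b) *$Y$ has at most $N_0$ connected components;*

c) *for $b\in(0,2]$, any two points in the same component of $Y\oplus b\mathbb B$ are joined within this set by a path of length at most $\Lambda$.*

*Proof.* By uniform continuity, there is a finite set $\mathbb W_0\subseteq\mathbb W$ such that each $w$ has some $w'\in\mathbb W_0$ with $g(w,\cdot)/\tau(w)\le g(w',\cdot)/\tau(w')+1$ on $K$. Apply Lemma 1 to $\|G\|^2$ with the weights $(2r\tau(w'))^{-2}$, $w'\in\mathbb W_0$. This gives a) with $C=1+\sqrt{C_0}$.

The sets $Y\oplus b\mathbb B$, $b\in[0,2]$, are compact and lie in $3\mathbb B$. They belong to one family that is definable in the o-minimal structure $\mathbb R_{\rm an}$ [20], with parameters $\hat\theta_0,r,w^i,\tau(w^i),b$. To see this, enlarge $\mathbb W$ to a finite union of closed boxes on which $G$ remains analytic.

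Uniform bounds on components and path lengths in such families are classical, compare [21]. We recall the argument. By the trivialization and triangulation theorems [22, Chs. 8–9], the members of the family are images of finitely many compact polyhedra under definable families of homeomorphisms. This gives b). Two points in one component of such a polyhedron are joined by boundedly many segments. Along segments, the coordinates of the homeomorphisms form a definable family of bounded continuous functions of one variable. By cell decomposition [22, Ch. 3], they have a uniformly bounded number of monotonicity intervals. Their variation is therefore uniformly bounded, which gives c). ∎

### B. Update of the measures

This step only uses Lipschitz continuity.

**Proposition 1.** *There are probability measures $\mu_t$ on $K$, determined by $g_0,\dots,g_{t-1}$, such that for every sequence $\vartheta_t\in K$,*
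$$\sum_{t<T}\Big(\int g_t^2\,d\mu_t+W_1(\mu_t,\mu_{t+1})\Big)\lesssim1+\sum_{t<T}g_t(\vartheta_t)^2+\sum_{t<T-1}\omega(\|\vartheta_{t+1}-\vartheta_t\|).$$

*Proof.* **Part I.** Construction: For $j\ge0$, set
$$\epsilon_j=2^{-j},\qquad\alpha_j=\frac1{4(j+1)^2},\qquad\beta_j=\frac{\alpha_j}{96\epsilon_j}.$$
Let $Q_j$ be a maximal subset of $K$ with pairwise distances larger than $\epsilon_j$. Points of different levels are treated as different nodes, and $Q_0$ is a single root. The children of $q\in Q_j$ are the $q'\in Q_{j+1}$ with $\|q'-q\|\le3\epsilon_j$. Their number $n_q$ satisfies $1\le n_q\le13^p$.

Each node carries a probability vector $\pi_q$ on its children, initially uniform. Descending randomly from $q\in Q_j$ gives a limit point in $K$ within $6\epsilon_j$ of $q$. Denote its law by $\nu_q$, and let $\mu_t$ be the law at the root at time $t$.

Once $g_t$ is known, put $\ell:=\min\{g_t,2\}^2$ and $\ell_q:=\int\ell\,d\nu_q$. Then $\ell_q=\sum_{q'}\pi_q(q')\ell_{q'}$. Since $\ell$ is 4-Lipschitz, we also have $|\ell_{q'}-\ell_q|\le48\epsilon_j$.

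If $\beta_j\ell_q>1/2$, leave $\pi_q$ unchanged. Otherwise, set
$$\pi_q^+(q')=\pi_q(q')(1+X_{q'})+\frac{\alpha_j\beta_j\ell_q}{n_q},\qquad X_{q'}:=\beta_j\big((1-\alpha_j)\ell_q-\ell_{q'}\big).\tag{6}$$
Here $|X_{q'}|\le\alpha_j$ and the entries sum to one, so $\pi_q^+$ is a probability vector.

**Part II.** Movement: Equation (6) gives $\sum_{q'}|\pi_q^+(q')-\pi_q(q')|\le2\beta_j\ell_q$. All $\nu_{q'}^+$ are supported within $6\epsilon_j$ of $q$. Hence
$$W_1(\nu_q^+,\nu_q)\le\frac{\alpha_j}8\ell_q+\sum_{q'}\pi_q(q')W_1(\nu_{q'}^+,\nu_{q'}).$$
Iterate this from the root. The remainder at level $j$ is at most $12\epsilon_j$, and $\sum_j\alpha_j<1$. Therefore,
$$W_1(\mu_t,\mu_{t+1})\le\int\ell\,d\mu_t.\tag{7}$$

**Part III.** Loss: For $q\in Q_j$ and a child $q'$, let $a=\alpha_j/n_q$ and
$$\Psi:=\frac1{\beta_j}\ln\frac{1+a}{\pi_q(q')+a},\qquad\text{so that}\quad0\le\Psi\lesssim\epsilon_j(j+1)^3.$$
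We claim that
$$(1-2\alpha_j)\ell_q-(1+\alpha_j)\ell_{q'}\le\Psi-\Psi^+.\tag{8}$$
If $\beta_j\ell_q>1/2$, then $\ell_{q'}\ge\ell_q-48\epsilon_j\ge(1-\alpha_j)\ell_q$, and the left side is nonpositive. Otherwise, $X_{q'}\le\beta_j\ell_q$ gives $\pi_q^+(q')+a\ge(\pi_q(q')+a)(1+X_{q'})$. Now (8) follows from $\ln(1+X_{q'})\ge X_{q'}-\alpha_j|X_{q'}|$ and $|X_{q'}|\le\beta_j(\ell_q+\ell_{q'})$.

For the analysis, maintain a label $q_j\in Q_j$ at each level. Initially it is a nearest node to $\vartheta_0$. It is reset to a nearest node whenever $\|q_j-\vartheta_t\|>2\epsilon_j$. Then $q_{j+1}$ is always a child of $q_j$. Denote the potential of this pair by $\Psi_j$.

Let $A_0=1$ and $A_{j+1}=A_j(1+\alpha_j)/(1-2\alpha_j)$. This sequence has a finite limit $A_\infty$. Multiply (8) by $A_j/(1-2\alpha_j)$ and sum over $j$. Since $\ell_{q_j}\to\ell(\vartheta_t)$, we obtain
$$\int\ell\,d\mu_t\le A_\infty g_t(\vartheta_t)^2+\sum_j\frac{A_j}{1-2\alpha_j}(\Psi_j-\Psi_j^+).\tag{9}$$

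The total potential is bounded, and it telescopes over time except at resets. Put $v_t=\|\vartheta_{t+1}-\vartheta_t\|$. Before each reset of $q_j$, the sequence $\vartheta_t$ has traveled more than $\epsilon_j$ since the preceding reset or the start. So there are at most $\sum_t\min\{1,v_t/\epsilon_j\}$ resets at level $j$. Each affects only $\Psi_{j-1}$ and $\Psi_j$. Up to a constant, their total contribution is at most
$$\sum_t\sum_j(j+1)^3\min\{\epsilon_j,v_t\}\lesssim\sum_t\omega(v_t).$$

It remains to remove the truncation. If $\max_Kg_t>2$, then $g_t(\vartheta_t)>1$, and hence $g_t\le2g_t(\vartheta_t)$ on $K$. In all cases, $\int g_t^2\,d\mu_t\le\int\ell\,d\mu_t+4g_t(\vartheta_t)^2$. Summing (7) and (9) over $t$ completes the proof. ∎

### C. From measures to a point estimate

With the constants of Lemma 2, define
$$\eta:=2^{-N_0-1},\qquad B:=CN/\eta,\qquad\tau_\mu(w):=\int g(w,\cdot)\,d\mu.$$
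Call $\xi,\zeta\in K$ *$b$-linked* if a finite sequence leads from $\xi$ to $\zeta$ in steps of length at most $b$ and lies, including its endpoints, in $S(B\tau_\mu+b)$. Let $U_\mu(\xi,\zeta)$ be the infimum of all such $b>0$. It measures the barrier between the two points. Note that $U_\mu(\xi,\xi)$ can be positive, namely if $\xi$ predicts much worse than $\mu$ for some $w$.

The function $U_\mu$ is symmetric. Concatenating sequences gives
$$U_\mu(\xi,\zeta)\le\max\{U_\mu(\xi,\xi'),U_\mu(\xi',\zeta)\}.\tag{10}$$
Since $g(w,\cdot)\le\tau_\mu(w)+1$, we have $U_\mu\le1$. Appending one step shows that $U_\mu(\xi,\cdot)$ is 1-Lipschitz. Furthermore, $|\tau_\mu-\tau_\nu|\le W_1(\mu,\nu)$ implies $|U_\mu-U_\nu|\le BW_1(\mu,\nu)$. Thus, the potential $P_\mu(\xi):=\int U_\mu(\xi,\zeta)\,d\mu(\zeta)$ satisfies
$$0\le P_\mu\le1,\qquad|P_\mu-P_\nu|\le(B+1)W_1(\mu,\nu).\tag{11}$$

The next lemma shows that from every point there is a move whose barrier is paid for by the potential.

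**Lemma 3.** *For every $\mu$, $\xi\in K$ and $\delta>0$, there is $\xi'\in K$ with*
$$\eta\,U_\mu(\xi,\xi')\le P_\mu(\xi)-P_\mu(\xi')+\delta.\tag{12}$$

*Proof.* Let $\epsilon=\delta/2$, and apply Lemma 2 to $\tau=(N/\eta)\tau_\mu+\epsilon/C$. Markov's inequality, applied to each of the $N$ constraints, gives $\mu(Y)\ge1-\eta$. Moreover, $Y\subseteq S(B\tau_\mu+\epsilon)$, so any two points in one component of $Y$ are $\epsilon$-linked.

Put $\tilde U=\max\{U_\mu,\epsilon\}$, which also satisfies (10). Then $\tilde U(\xi,\cdot)$ has a constant value $b_i$ on each component $Y_i$. Order the components such that $b_1\le\dots\le b_k$, where $k\le N_0$. Let $M_i=\mu(Y_1\cup\dots\cup Y_i)$ and $M_0=0$.

Some index $i$ satisfies
$$\mu(Y_i)\ge M_{i-1}+2\eta.$$
Otherwise $M_i+2\eta<2(M_{i-1}+2\eta)$ for all $i$. This would give $M_k+2\eta<2^{k+1}\eta\le1$, contradicting $M_k\ge1-\eta$.

Choose $\xi'\in Y_i$. By (10), the difference $\tilde U(\xi',\zeta)-\tilde U(\xi,\zeta)$

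- equals $-(b_i-\epsilon)$ on $Y_i$,
- is nonpositive on $Y_l$ for $l>i$,
- is at most $b_i-\epsilon$ on the rest of $K$, which has mass at most $M_{i-1}+\eta$.

Its integral is therefore at most $-\eta(b_i-\epsilon)$. Since $U_\mu\le\tilde U\le U_\mu+\epsilon$ and $U_\mu(\xi,\xi')\le b_i$, inequality (12) follows. ∎

The estimate starts at $\xi_0=0$ and makes consecutive trips. Traveling a bounded distance at speed $b$, with excess residuals of order $b$, has squared cost of order $b$. If the measure changes during a trip, the estimate speeds up accordingly.

**Algorithm 1** (trip starting at time $s$).

1. Choose $\xi'$ by Lemma 3 for $\mu_s$, $\xi_s$ and $\delta=2^{-s}$. Set $b=U_{\mu_s}(\xi_s,\xi')+2^{-s}$.
2. Let $Y$ be given by Lemma 2 for $\tau=B\tau_{\mu_s}+b$. Choose a 1-Lipschitz path $\gamma:[0,\Lambda]\to Y\oplus b\mathbb B$ from $\xi_s$ to $\xi'$.
3. Set $\sigma_s=0$. For $t\ge s$, put $b_t=b+W_1(\mu_s,\mu_t)$ and $\sigma_{t+1}=\min\{\Lambda,\sigma_t+b_t\}$. Let $\xi_{t+1}$ be a point of $K$ nearest to $\gamma(\sigma_{t+1})$.
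4. As soon as $\sigma_{t+1}=\Lambda$, start the next trip at time $t+1$ from $\xi_{t+1}=\xi'$.

The path exists by Lemma 2c), because $b\le2$ and the endpoints are $b$-linked by a sequence in $S(\tau)\subseteq Y$. Every trip ends, since $b_t\ge b>0$.

**Proposition 2.** *For any sequence of probability measures $\mu_t$ on $K$, Algorithm 1 satisfies*
$$\sum_{t<T}\Big(g_t(\xi_t)^2+\|\xi_{t+1}-\xi_t\|^2\Big)\lesssim1+\sum_{t<T}\Big(\int g_t^2\,d\mu_t+W_1(\mu_t,\mu_{t+1})\Big).$$

*Proof.* During a trip, $\xi_t$ lies within $b$ of $\gamma(\sigma_t)$ and hence within $2b$ of $Y$. With Lemma 2a), this gives
$$g_t(\xi_t)\le C\big(B\tau_{\mu_s}(w_t)+b\big)+2b\lesssim\int g_t\,d\mu_t+b_t,\qquad\|\xi_{t+1}-\xi_t\|\le3b_t.$$
By Jensen's inequality, it remains to bound $\sum_tb_t^2$.

Let $D$ be the sum of $W_1(\mu_t,\mu_{t+1})$ over the steps $t<T$ of one trip. In these steps, $b_t\le b+D$. Since $b_t\le3$, the sum of $b_t$ over the trip is at most $\Lambda+3$. Hence the trip contributes at most $(\Lambda+3)(b+D)$.

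Finally, sum (12) over all trips starting before $T$. Each trip begins at the target of the previous one. By (11), the potentials therefore telescope up to errors $(B+1)D$, which yields
$$\sum_{\rm trips}b\le2+\frac1\eta\Big(3+(B+1)\sum_{t<T}W_1(\mu_t,\mu_{t+1})\Big).\qquad∎$$

### D. Main theorem - overall algorithm

A *run of radius $r>0$* initializes the measures and Algorithm 1 afresh, with its own clock, and outputs $\hat\theta_0+2r\xi_t$. A run of radius 0 outputs $\hat\theta_0$ throughout. The *cost* of a run is the accumulated left side of (3).

By Propositions 1 and 2 and by (4), there is a constant $c_0$ such that, before time $T$, every run with $r>0$ satisfies
$$\text{cost}\le c_0(r^2+R_T)\quad\text{as long as }\|\theta_t-\hat\theta_0\|\le r\text{ at all its steps}.\tag{13}$$

**Algorithm 2** (overall estimator). Start with $r=0$. If $r<1$ and the cost of the current run, including step $t$, exceeds $2c_0r^2$, discard its last move. Then start a new run at $\hat\theta_{t+1}=\hat\theta_0$ with radius
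$$r'=\min\big\{1,\max\{2r,\|G(w_t,\hat\theta_t)\|\}\big\}.$$
A run of radius 1 is never stopped.

*Proof of Theorem 1.* Since $\operatorname{diam}\Theta\le1$ and $\omega(v)\ge v$, we have $\|\theta_t-\hat\theta_0\|^2\le2R_T$ for $t\le T$.

Suppose a run with $r>0$ is stopped at $t<T$. Either the condition in (13) has failed, or (13) gives $r^2<R_T$. In both cases $r^2\le2R_T$, which is trivial for $r=0$. Furthermore,
$$\|G(w_t,\hat\theta_t)\|\le\|G(w_t,\theta_t)\|+r+\|\theta_t-\hat\theta_0\|.$$
Hence $r'^2\lesssim R_T$.

The actual cost of the stopped run, including the return to $\hat\theta_0$, is at most $2c_0r^2+r'^2+r^2\lesssim r'^2$. The new radii are positive and at least double until they are capped at 1. Thus, all stopped runs together cost $\lesssim R_T$.

The remaining run has $r^2\lesssim R_T$. It costs at most $2c_0r^2$ if $r<1$, and at most $c_0(r^2+R_T)$ if $r=1$, by (13). ∎

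## IV. Closed-loop guarantees

In this section, $\hat\theta_t$ is the estimate of Theorem 1, and
$$E_t:=\|x_{t+1}-f(z_t,\hat\theta_t)\|+\|\hat\theta_{t+1}-\hat\theta_t\|.$$
For nonnegative $a_t$ and $\rho\in[0,1)$, Young's convolution inequality gives
$$a_{t+1}\le\rho a_t+cE_t\ \ \forall t\quad\Longrightarrow\quad\sum_{t\le T}a_t^2\lesssim a_0^2+\sum_{t<T}E_t^2.\tag{14}$$

### A. Proposed RAMPC formulation

We use the general tube conditions of [2, Sec. II]. Inputs are parametrized as $u=\kappa(x,v)$, and the tube cross-sections belong to a class $\mathcal X$ of nonempty closed convex sets.

**Assumption 3.**

a) The set $\mathcal Z$ is compact, $f$ is Lipschitz on $\mathcal Z\times\Theta$, and $\kappa$ is Lipschitz in $x$ uniformly in $v$.

b) At time $t$, a set $\Theta_t\ni\theta_t$ is known, with $\Theta_{t+1}\subseteq\Theta_t\subseteq\Theta$.

c) The set map $\Phi(\mathbb X,v,\Theta')$ is monotone in $\mathbb X$ and $\Theta'$. It contains $f(x,\kappa(x,v),\theta)+d$ whenever $x\in\mathbb X$, $(x,\kappa(x,v))\in\mathcal Z$, $\theta\in\Theta'$ and $d\in\mathbb D$.

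d) There are sets $\mathbb X_t^{\rm f}\in\mathcal X$, policies $v_t^{\rm f}(\theta)$, costs $V_t^{\rm f}\ge0$ and a constant $\delta>0$ such that, for all $\theta\in\Theta$, $x\in\mathbb X_t^{\rm f}$ and $z=(x,\kappa(x,v_t^{\rm f}(\theta)))$,
$$z\in\mathcal Z,\qquad\Phi(\mathbb X_t^{\rm f},v_t^{\rm f}(\theta),\Theta)\subseteq\mathbb X_{t+1}^{\rm f},\qquad x_t^{\rm r}(\theta)\oplus\delta\mathbb B\subseteq\mathbb X_t^{\rm f},$$
$$V_{t+1}^{\rm f}(f(z,\theta),\theta)+\|z-z_t^{\rm r}(\theta)\|^2\le V_t^{\rm f}(x,\theta).\tag{15}$$
Moreover, $V_t^{\rm f}(x_t^{\rm r}(\theta),\theta)=0$, and $\sqrt{V_t^{\rm f}}$ is Lipschitz on $\mathbb X_t^{\rm f}\times\Theta$ uniformly in $t$.

Condition b) admits any nested set membership update, as well as $\Theta_t=\Theta$. As in [2], condition d) limits the size of the uncertainty relative to the constraints.

With horizon $H$ and the Euclidean projection $\Pi$, the problem at time $t$ is
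$$\begin{aligned}
J_t:=\min_{v_k,\ \mathbb X_k\in\mathcal X}\ &\sum_{k=0}^{H-1}\|\hat z_k-z_{t+k}^{\rm r}(\hat\theta_t)\|^2+V_{t+H}^{\rm f}(\hat x_H,\hat\theta_t)\\
\text{s.t. }\ &\hat x_0=x_t\in\mathbb X_0,\quad\mathbb X_{k+1}\supseteq\Phi(\mathbb X_k,v_k,\Theta_t),\quad\mathbb X_H\subseteq\mathbb X_{t+H}^{\rm f},\\
&(x,\kappa(x,v_k))\in\mathcal Z\quad\forall x\in\mathbb X_k,\\
&\hat z_k=(\hat x_k,\kappa(\hat x_k,v_k)),\quad\hat x_{k+1}=\Pi_{\mathbb X_{k+1}}f(\hat z_k,\hat\theta_t),\quad k=0,\dots,H-1.
\end{aligned}\tag{16}$$
The applied input is $u_t=\kappa(x_t,v_0)$. The projection keeps the prediction inside the tube even if $\hat\theta_t\notin\Theta_t$.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that (16) is feasible at $t=0$ and that its minimum is attained whenever it is feasible. Then (16) is feasible for all $t$, the constraints $z_t\in\mathcal Z$ hold, and the closed loop satisfies (2).*

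*Proof.* **Part I.** Candidate solution: Append $v_H=v_{t+H}^{\rm f}(\hat\theta_t)$ and $\mathbb X_{H+1}=\mathbb X_{t+H+1}^{\rm f}$ to the optimal solution, and shift it by one step. We have $x_{t+1}\in\mathbb X_1$. The remaining constraints at time $t+1$ follow from Assumption 3b)–d). Hence feasibility and $z_t\in\mathcal Z$ hold for all $t$. In particular, the data lie in a known compact set, and Theorem 1 applies.

**Part II.** Cost decrease: Let $\ell_t=\|z_t-z_t^{\rm r}(\hat\theta_t)\|^2$. Extend the optimal prediction by the appended step. Its projection is inactive, since $\hat\theta_t\in\Theta$ and $0\in\mathbb D$. By (15), the shifted prediction has cost at most $J_t-\ell_t$ when evaluated with $\hat\theta_t$.

Let $\hat x_k'$ be the prediction of the candidate at time $t+1$. Projections onto closed convex sets are nonexpansive, so $\|\hat x_0'-\hat x_1\|\le E_t$. Both $\hat x_k'$ and $\hat x_{k+1}$ lie in $\mathbb X_{k+1}$. Lipschitz continuity then gives $\|\hat x_k'-\hat x_{k+1}\|\lesssim E_t$ for all $k\le H$. The square root of the cost is the Euclidean norm of a vector of Lipschitz terms. Thus,
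$$\sqrt{J_{t+1}}\le\sqrt{J_t-\ell_t}+cE_t.$$

**Part III.** Upper bound: If $x_t\in\mathbb X_t^{\rm f}$, the terminal sets and policies are feasible, and (15) gives $J_t\le V_t^{\rm f}(x_t,\hat\theta_t)$. Otherwise, $\|x_t-x_t^{\rm r}(\hat\theta_t)\|>\delta$, while $J_t$ is uniformly bounded. In both cases,
$$J_t\le c_1\|x_t-x_t^{\rm r}(\hat\theta_t)\|^2\le c_1\ell_t$$
with some constant $c_1\ge1$. Hence (14) applies to $a_t=\sqrt{J_t}$ with $\rho=\sqrt{1-1/c_1}$. Assumption 2 gives $\|y_t\|^2\lesssim\ell_t\le J_t$ and $J_0\lesssim\|x_0-x_0^{\rm r}(\theta_0)\|^2+\|\hat\theta_0-\theta_0\|^2$. Now (2) follows from Theorem 1. ∎

### B. Special case - no constraints and large uncertainty

Without constraints, no feedback has to work for several models at once. It suffices to have a regular family of tracking controllers, one for each model.

**Assumption 4.** We have $\mathcal Z=\mathbb R^{n+m}$. There are feedbacks $k_t$, functions $V_t$ and constants $L\ge1$, $\rho\in[0,1)$ such that $V_t(x_t^{\rm r}(\theta),\theta)=0$ and, for all arguments,
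$$\begin{aligned}
\|f(z,\theta)-f(z,\theta')\|&\le L(1+\|z\|)\|\theta-\theta'\|,\\
\|(x,k_t(x,\theta))-z_t^{\rm r}(\theta)\|&\le V_t(x,\theta),\\
V_{t+1}(f(x,k_t(x,\theta),\theta),\theta)&\le\rho V_t(x,\theta),\\
|V_t(x,\theta)-V_t(x',\theta')|&\le L\|x-x'\|+L(1+\|x\|)\|\theta-\theta'\|.
\end{aligned}$$

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold. Let $\theta_t=\theta^*$ be constant, and let $x_0$ lie in a known bounded set. Then there is a deterministic causal controller that keeps $z_t$ uniformly bounded and ensures (2).*

The sets $\Theta$, $\mathbb D$ and the set of initial states may be arbitrarily large. The constant in (2) depends on them.

*Proof.* Let $\bar z$ and $\bar d$ bound the references and the disturbances. For $z=(x,k_t(x,\theta))$, we have $\|z\|-\bar z\le V_t(x,\theta)\le L(\|x\|+\bar z)$. Any step with $u_t=k_t(x_t,\theta)$ satisfies
$$V_{t+1}(x_{t+1},\theta)\le\rho V_t(x_t,\theta)+L\|x_{t+1}-f(z_t,\theta)\|,\tag{17}$$
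and hence $\|x_{t+1}\|\lesssim1+\|x_t\|$. The controller alternates between two modes.

**Part I.** Recovery mode: This is a standard falsification scheme, compare [9]. Choose $\epsilon>0$ with $\rho':=\rho+L^2\epsilon<1$, and fix a finite $\epsilon$-net of $\Theta$. Apply $k_t(\cdot,\theta)$ for the first net point $\theta$ that has not been discarded. Discard it if
$$\|x_{t+1}-f(z_t,\theta)\|>L\epsilon(1+\|z_t\|)+\bar d.$$
A point within $\epsilon$ of $\theta^*$ is never discarded. In a step without a discard, (17) gives $V_{t+1}\le\rho'V_t+c'$, with $c'=L^2\epsilon(1+\bar z)+L\bar d$.

Choose $M_0\ge\bar z+1+c'/(1-\rho')$ such that $M_0$ also bounds $\|x_0\|$. Put $\bar V=L(M_0+\bar z)$ and $M=\bar V+\bar z+1$. Recovery starts when $\|x_t\|>M$ and ends when $\|x_t\|\le M_0$.

Each recovery starts from a uniformly bounded state and contains boundedly many discards. Between discards, the above contraction holds. Hence its duration and its values $z_t$ are uniformly bounded, and it adds at most a constant to $\sum\|y_t\|^2$.

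**Part II.** Adaptive mode: At all other times, apply $u_t=k_t(x_t,\hat\theta_t)$. The estimator is updated only in these steps. Since $\|x_t\|\le M$, its data lie in a known compact set, and Theorem 1 bounds $\sum E_t^2$ over these steps.

By (17) and Assumption 4, $a_t=V_t(x_t,\hat\theta_t)$ satisfies $a_{t+1}\le\rho a_t+cE_t$. Every adaptive phase starts with $a_t\le\bar V$ and can only end with $a_t>\bar V+1$. A phase that ends therefore contains a step with $E_t>(1-\rho)/c$. Thus, the number of recoveries started by time $T$ is $\lesssim\sum_{t<T}E_t^2$.

This accounts for the cost of the recoveries and for the initial terms in (14) of all adaptive phases after the first. For the first phase, $a_0\le L\|x_0-x_0^{\rm r}(\hat\theta_0)\|$. Since $\|y_t\|\lesssim a_t$ in adaptive mode, summing (14) over the phases proves (2). ∎

### C. Extensions and open issues

**Remark 1** (Time-varying parameters). In Theorem 1, $\omega$ cannot be replaced by any nonnegative function that is $o(v)$ as $v\to0$. Take $G(w,\theta)=w_1\theta-w_2$ and $\Theta=[0,1]$. Supply $w=0$ for $k$ steps, while the parameter moves at speed $1/k$ to the endpoint farther from the next estimate. Then supply $w=(1,\theta_t)$. Each repetition costs at least $1/4$, while its drift term vanishes as $k\to\infty$.

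Thus the drift term is optimal up to the logarithm. For linear parametrizations on convex sets, the logarithm is absent [11]. We do not know whether it can be removed in general.

**Remark 2** (Computational complexity). The estimator uses infinitely many levels and solves global nonconvex problems. Its constants come from compactness arguments and are not explicit. Efficient versions for specific model classes remain open. We also make no claim that $\hat\theta_t$ converges.

## V. A smooth counterexample

Consider the scalar system
$$x_{t+1}=\psi(u_t-\theta)+d_t,\qquad y_t=x_t,\qquad x_0=0,\tag{18}$$
with constant $\theta\in[0,1]$ and $|d_t|\le\bar d\le1$. Let $\psi:\mathbb R\to[0,1]$ be Lipschitz with $\psi(0)=0$.

Assumptions 2 and 4 hold with $z^{\rm r}(\theta)=(0,\theta)$, $k=\theta$ and $V=|x|$. Assumption 3 holds with $\mathcal Z=[-2,2]\times[0,1]$, $\kappa=v$, $\Theta_t=\Theta$, $\Phi=\mathbb X^{\rm f}=[-2,2]$, $v^{\rm f}=\theta$ and $V^{\rm f}=x^2$. If $\theta$ is known, the input $u=\theta$ achieves gain one. If $\psi$ is analytic, Theorems 2 and 3 give a finite gain without knowing $\theta$.

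**Theorem 4.** *There is a Lipschitz $C^\infty$ function $\psi:\mathbb R\to[0,1]$, vanishing exactly at 0, with the following property. Fix any $\bar d>0$ and any deterministic causal controller for (18). Then, for Lebesgue almost every $\theta\in[0,1]$, there is no finite $c$ such that*
$$\sum_{t\le T}x_t^2\le c\Big(1+\sum_{t<T}d_t^2\Big)\quad\text{for all }T\text{ and all }|d_t|\le\bar d.\tag{19}$$

*Proof.* **Part I.** Construction: Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define
$$\Gamma(\sigma)=\sum_{j\ge1}4^j\chi(\sigma-2^j),\qquad\psi(s)=e^{-\Gamma(\ln(1/|s|))},\qquad\psi(0)=0.$$
For $\sigma\ge3$, we have $\Gamma(\sigma)\ge\sigma^2/9$, and every derivative of $\Gamma$ is $O(\sigma^2)$. With $\sigma=\ln(1/|s|)$, it follows that $\psi^{(k)}(s)=O(\sigma^{2k}e^{k\sigma-\sigma^2/9})\to0$ as $s\to0$. Hence $\psi$ is smooth. It is nondecreasing in $|s|$ and equals 1 for $|s|\ge1$, so it is also Lipschitz.

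Put $\delta_j=\exp(-2^{j+1})$, $\lambda_j=\delta_j^{3/4}$ and $\psi_j(s)=\psi(\max\{|s|,\delta_j\})$. Since $\Gamma$ is constant on $[2^j+1,2^{j+1}]$, the function $\ln\psi_j$ has Lipschitz constant $O(4^j\delta_j^{-1/2})$. Consequently, there are $\epsilon_j\to0$ with
$$|\psi_j(s')-\psi_j(s)|\le\epsilon_j\psi_j(s)\qquad\text{whenever }|s-s'|\le\lambda_j.\tag{20}$$

**Part II.** Indistinguishable parameters: Fix an integer $c\ge1$, and let $\Theta_c$ be the set of parameters satisfying (19). Put $k=4c$. Take $j$ so large that $k\epsilon_j^2\le1$, $\epsilon_j\le\bar d$ and $2\psi(\delta_j)\le\bar d$.

Suppose that an interval of length $\lambda_j$ contains $\theta^1,\dots,\theta^k\in\Theta_c$ with pairwise distances at least $2\delta_j$. Run the controller against the responses
$$x_{t+1}=\psi_j(u_t-\theta^1)\ge\psi(\delta_j)>0.$$
For each $i$, this is a trajectory of (18) with parameter $\theta^i$ and disturbance $d_t^i=x_{t+1}-\psi(u_t-\theta^i)$.

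If $|u_t-\theta^i|\ge\delta_j$, then (20) gives $|d_t^i|\le\epsilon_jx_{t+1}\le\bar d$. At each time, at most one index has $|u_t-\theta^i|<\delta_j$. For that index, (20) gives
$$0\le\psi(u_t-\theta^i)\le\psi(\delta_j)\le2x_{t+1},\qquad x_{t+1}\le2\psi(\delta_j),$$
and therefore $|d_t^i|\le x_{t+1}\le\bar d$.

Thus all $k$ disturbance sequences are admissible, and $\sum_i(d_t^i)^2\le2x_{t+1}^2$. Averaging (19) over $i$ yields
$$\sum_{t\le T}x_t^2\le c+\frac12\sum_{t\le T}x_t^2\qquad\forall T.$$
This contradicts $x_{t+1}\ge\psi(\delta_j)$.

**Part III.** Measure: By Part II, the part of $\Theta_c$ in any interval of length $\lambda_j$ is covered by fewer than $k$ intervals of length $4\delta_j$. The outer measure of $\Theta_c$ is therefore at most $4k\delta_j(1+1/\lambda_j)$, which tends to zero as $j\to\infty$. Taking the union over all integers $c$ proves the claim. ∎

The proofs of Theorems 2 and 3 use analyticity only through Theorem 1. Hence Theorem 1 also fails for $C^\infty$ residuals.

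## VI. Conclusion

With bounded data and a compact subanalytic parameter set, every real-analytic model admits an estimator satisfying the LMS inequality, up to a logarithmic factor in the drift term. Under the stated terminal or Lyapunov conditions, this gives finite-gain adaptive tracking of parameter-dependent references, with or without hard constraints and without excitation. For merely smooth models, the same guarantee can be unattainable by any deterministic causal controller. The main remaining question is which analytic model classes admit such an estimator at moderate computational cost.
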